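# The computational price of location-freedom in robust scale estimation for fuzzy data

Claude

*Autonomous unpublished manuscript*

***Abstract*—The location-free scale estimates $S_n$, $Q_n$ and $T_n$ were extended to fuzzy data on computational grounds. The Median Distance Deviation about the 1-norm median (MDD) was thought to be computable only approximately, and at a higher cost. This paper compares the costs of exact computation.**

For $n$ LR fuzzy numbers with common shapes, trapezoids included, the MDD is computed exactly with $O(n^{4/3})$ evaluations of the shapes and $O(n^{4/3}\log^2 n)$ arithmetic operations. In contrast, an algorithm that accesses the shapes only by evaluating them needs $\Omega(n^2)$ evaluations in the worst case for $S_n$, $Q_n$ or $T_n$. For deterministic algorithms, this bound extends to every permutation-invariant order-based estimate that has breakdown point $\lfloor n/2\rfloor/n$ or a positive limit at the uniform distribution.

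Knowing the shapes does not remove the difficulty. For one explicit shape, high-precision computation of the three estimates takes essentially quadratic time under the Strong Exponential Time Hypothesis. For triangular data, their exact computation is at least as hard as Hopcroft's point–plane incidence problem.

***Index Terms*—computational complexity, finite sample breakdown point, LR fuzzy data, median distance deviation, robust scale estimate**

## I. Introduction

Imprecise ratings and opinions are commonly recorded as LR fuzzy numbers. Each datum has its own core and spreads, while the shapes of the two arms are shared by the sample. A robust summary of such a sample consists of the 1-norm median (Sinova *et al.* [2]) and the median of the distances to it, the MDD (De la Rosa de Sáa *et al.* [3]).

De la Rosa de Sáa *et al.* [1] proposed replacing the MDD by fuzzy versions of the estimates $S_n$, $Q_n$ and $T_n$ of Rousseeuw and Croux [4], [5], which use only distances between observations. They proved that these have the same breakdown point as the MDD. Their case for the replacement rests on two computational assertions:

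- the 1-norm median, and hence the MDD, has to be approximated on a grid of levels;
- the location-free estimates are exact, and for trapezoidal data they cost little more than for real data.

For real data, $S_n$ and $Q_n$ take $O(n\log n)$ operations (Croux and Rousseeuw [6]; see [7] for recent work). For fuzzy data, grid approximations of medians remain in use (see, for instance, [8]), and no complexity analysis appears to be available.

This paper provides one. The first assertion turns out to be false for LR data. Moreover, in the worst case the location-free estimates are the expensive ones, in the three senses collected in Table I. The main result, Theorem IV.1, shows that the quadratic cost affects a whole class of location-free estimates, so another arrangement of medians and quantiles cannot avoid it.

TABLE I
WORST-CASE COSTS

| Setting | MDD | $S_n$, $Q_n$, $T_n$ |
|---|---|---|
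| Shapes accessed by evaluation (number of evaluations) | $O(n^{4/3})$ | $\Theta(n^2)$, unconditionally |
| One explicit shape (time, up to factors polynomial in the precision) | $n^{4/3+o(1)}$ at most | $n^{2-o(1)}$ under SETH |
| Triangular data (arithmetic operations) | $O(n^{4/3}\log^2 n)$ | at least as hard as Hopcroft's problem in $\mathbb R^3$ (best known exponent $3/2$) |

Several tools are classical. The upper bound uses levels in line arrangements [9], [10]. Quadratic lower bounds in arbitrary metric spaces are standard (see Indyk [11]), but they use nearly equidistant points, which large samples with four parameters cannot provide. They are replaced here by a configuration in the spirit of the Lenz and paraboloid constructions for repeated distances (see [12, Ch. 5]), combined with a theorem of Yao [13]. Reductions between incidence and distance problems are studied by Erickson [14].

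Section II fixes the data, the estimates and the cost model. Section III computes the MDD and treats a real-life example. Section IV gives the unconditional lower bounds, and Section V deals with known shapes. Some remarks close the paper, and all proofs are in the Appendix.

## II. Preliminary tools

### A. LR fuzzy data and the 1-norm distance

**Definition II.1.** A ***shape*** is a continuous, strictly decreasing map of $[0,1]$ onto itself. Given shapes $L$ and $R$, the ***LR fuzzy number*** with core $[b,c]$ and spreads $p,q\ge0$ has $\alpha$-levels
$$[\,b-pL(\alpha),\ c+qR(\alpha)\,],\qquad \alpha\in[0,1].$$

The linear shapes $L(\alpha)=R(\alpha)=1-\alpha$ give the trapezoidal numbers, which are triangular when $b=c$. An *LR sample* consists of LR numbers with the same $L$ and $R$.

**Definition II.2.** (Diamond and Kloeden [15]) The ***1-norm distance*** is
$$\rho_1(\tilde x,\tilde y)=\frac12\int_0^1\big(|\inf\tilde x_\alpha-\inf\tilde y_\alpha|+|\sup\tilde x_\alpha-\sup\tilde y_\alpha|\big)\,d\alpha .$$

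Put $F_L(t)=\int_0^1|L(\alpha)-t|\,d\alpha$. Then $F_L'(t)=1-2L^{-1}(t)$ on $[0,1]$, and $F_L(t)=|t-F_L(0)|$ outside $(0,1)$. If the parameters of two LR numbers differ by $\Delta b,\Delta c,\Delta p,\Delta q$, then
$$2\rho_1=|\Delta p|\,F_L(\Delta b/\Delta p)+|\Delta q|\,F_R(-\Delta c/\Delta q).\tag{1}$$
The two terms are read as $|\Delta b|$ and $|\Delta c|$ when their denominators vanish.

### B. The scale estimates

For a sample $\tilde x_1,\dots,\tilde x_n$ with $n\ge2$, write $d_{ij}=\rho_1(\tilde x_i,\tilde x_j)$, $l=\lfloor (n+1)/2\rfloor$ and $h=\lfloor n/2\rfloor+1$.

**Definition II.3.** ([2], [3]) The ***1-norm median*** is the fuzzy number whose endpoints at each level are the medians of the corresponding endpoints of the data. The ***MDD*** is the median of the $\rho_1$-distances from the data to it. Both use the midpoint convention.

**Definition II.4.** ([1]) The $i$th *row median* is the $h$th smallest of $d_{i1},\dots,d_{in}$. The estimate $S_n$ is the $l$th smallest row median, and $T_n$ is the average of the $h$ smallest row medians. The estimate $Q_n$ is the $\binom h2$th smallest of the $d_{ij}$ with $i<j$.

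The *finite sample breakdown point* (fsbp) is the smallest fraction of the observations whose replacement can make an estimate arbitrarily large or arbitrarily close to zero. For all four estimates it equals $\lfloor n/2\rfloor/n$ at samples without ties [1], [3].

### C. Measuring the cost

**Definition II.5.** In an ***evaluation*** of $L$, an algorithm chooses either $t$ or $\alpha$ in $[0,1]$. It receives the pair $(\alpha,t)$ with $t=L(\alpha)$, together with $F_L(t)$. Evaluations of $R$ are defined likewise.

Thus an evaluation supplies a point of an arm and the corresponding area. By (1), each distance costs at most two evaluations, so any function of the distances can be computed with $n(n-1)$ of them.

**Definition II.6.** An algorithm for an estimate is ***shape-generic*** if it receives the cores and spreads, learns about the shapes only through evaluations, and returns the exact estimate. It is required to be correct at least when $R$ is linear and $L$ is infinitely differentiable with $|L'+1|\le\gamma$, for some fixed $\gamma>0$.

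Lower bounds for such algorithms count only evaluations, and all other computation is free. Arithmetic operations and comparisons have unit cost, except in Theorem V.1.

## III. Exact computation of the MDD

### A. Worst-case and expected cost

The *$k$-level* of $n$ lines is the graph of their $k$th smallest value. Let $\lambda(n)$ be the largest number of vertices of a level of $n$ distinct lines, no three of them concurrent. Dey [10] proved that $\lambda(n)=O(n^{4/3})$. Tóth [16] proved that $\lambda(n)\ge n\exp(c\sqrt{\log n})$ for some $c>0$ and all large $n$.

**Theorem III.1.** *For any shapes and any LR sample, ties allowed, the 1-norm median and the MDD can be computed exactly with $O(\lambda(n))=O(n^{4/3})$ evaluations and $O(n^{4/3}\log^2n)$ arithmetic operations. The endpoints of the median are returned as piecewise linear functions of $L(\alpha)$ and $R(\alpha)$.*

**Theorem III.2.** *Suppose that the observations of an LR sample are independent and identically distributed, that the spreads are at most $P$, and that every endpoint of every level has a density bounded by $K$. Then the same algorithm uses, in expectation, $O(1+KPn)$ evaluations and $O((1+KP)\,n\log^2n)$ operations.*

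The quantity $\lambda$ is intrinsic to the problem.

**Proposition III.3.** *Every deterministic shape-generic algorithm for the MDD makes at least $\lambda(n)$ evaluations on some sample of size $4n+1$.*

Hence the exponent of the deterministic evaluation cost of the MDD equals that of $\lambda(n)$. Determining it is the planar $k$-set problem.

### B. Illustrative real-life example

Consider the 23 trapezoidal questionnaire responses in [1, Table I]. The upper endpoint of their 1-norm median is 10 at every level. The lower endpoint is
$$\begin{cases}8.4+0.6\alpha,&0\le\alpha\le 2/7,\\ 8+2\alpha,&2/7\le\alpha\le 12/29,\\ 8.6+0.55\alpha,&12/29\le\alpha\le1.\end{cases}$$
The twelfth smallest distance to this median is attained by the crisp response 10. Therefore the MDD is exactly $9679/16240$, in agreement with the approximation $0.60$ reported in [1].

## IV. Quadratic lower bounds for location-free estimates

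### A. Order-based estimates

**Definition IV.1.** A ***selection*** is a function of variables $d_{ij}=d_{ji}\ge0$, $i\ne j$, that is obtained by repeatedly taking order statistics and is invariant under permutations of the indices. An estimate is ***order-based*** if it has the form
$$\tau=\Phi(\sigma_1,\dots,\sigma_m).$$
Here $\sigma_1,\dots,\sigma_m$ are selections applied to the $\rho_1$-distances. The function $\Phi:[0,\infty)^m\to[0,\infty)$ is positively homogeneous, is strictly increasing in each argument, and satisfies $\Phi(1,\dots,1)=1$.

The estimates $S_n$ and $Q_n$ are selections, and $T_n$ is an average of selections. The class also contains all quantiles, trimmed means and positive power means of the distances, as well as the smallest diameter of a half-sample.

### B. The lower bounds

**Theorem IV.1.** *Let $\tau_n$ be an order-based estimate for samples of size $n\ge6$. Let $E_n$ be the worst-case number of evaluations of a deterministic shape-generic algorithm for $\tau_n$.*

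*(a) If the fsbp of $\tau_n$ is at least $\lfloor n/2\rfloor/n$ at some sample, then $E_n\ge\lfloor n/6\rfloor^2$.*

*(b) If $\tau_n\to\theta>0$ in probability for independent real observations uniform on $[0,1]$, then $E_n\ge(\theta^2/4-o(1))\,n^2$.*

*Both bounds hold already for data whose cores are single points.*

The MDD has both statistical properties in (a) and (b), yet needs only $O(n^{4/3})$ evaluations. For an order-based estimate, either property alone makes the computation of all distances optimal up to a constant factor.

For the three estimates of [1], randomization does not help.

**Theorem IV.2.** *A randomized shape-generic algorithm that returns $S_n$, $Q_n$ or $T_n$ with probability at least $2/3$ makes at least $\frac13\lfloor h^2/4\rfloor$ evaluations in the worst case.*

## V. Algorithms that know the shapes

### A. An explicit hard shape

The Strong Exponential Time Hypothesis (SETH) states that for no $\delta>0$ can $k$-SAT on $N$ variables be solved in time $O(2^{(1-\delta)N})$ for every $k$.

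**Theorem V.1.** *There is a continuously differentiable shape $L$ for which $L^{-1}$ and $F_L$ are rational and computable in polynomial time at rational arguments, and which has the following property. Let $R$ be linear, let the data parameters be rationals of at most $B$ bits, and allow an error $2^{-B}$.*

*(a) The MDD can be computed in $n^{4/3}(B+\log n)^{O(1)}$ bit operations.*

*(b) Under SETH, none of $S_n$, $Q_n$, $T_n$ can be computed in $n^{2-\delta}B^{O(1)}$ bit operations for any $\delta>0$.*

### B. Triangular and trapezoidal data

*Hopcroft's problem in $\mathbb R^3$* is taken here in integer form. The input consists of $N$ points $(\xi_i,s_i)\in\mathbb Z^2\times\mathbb Z$ and $N$ planes $s+\langle\zeta_j,\xi\rangle+t_j=0$ with integer coefficients. The question is whether some point lies on some plane. The exponent $3/2$ dates from the early 1990s (see Chazelle [17], and Chan and Zheng [18]), and no smaller one appears to be known.

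**Theorem V.2.** *If one of $S_n$, $Q_n$, $T_n$ can be computed exactly for triangular samples in $O(n^\beta)$ operations, with $\beta\ge1$, then Hopcroft's problem in $\mathbb R^3$ can be solved in $O(N^\beta)$ operations.*

Thus even matching the cost of the MDD on triangular data would lower that exponent to $4/3$. For $S_n$ and $Q_n$, the exponent $3/2$ is attained.

**Proposition V.3.** *For every $\delta>0$, $S_n$ and $Q_n$ can be computed exactly in expected time $O(n^{3/2+\delta})$ for triangular samples and $O(n^{8/5+\delta})$ for trapezoidal samples, in the real RAM model of [19].*

## VI. Concluding remarks

The 1-norm median does not keep the shape of the data, but this is no obstacle to computing the MDD. The median has few breakpoints, and all $n$ distances to it can be read from one table of areas. Pairwise distances can instead involve quadratically many different crossing levels, and an order-based estimate may have to inspect all of them.

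The lower bounds concern exact or high-precision computation in the worst case. They do not exclude fast rough approximations. Nor do they cover estimates outside Definition IV.1, such as those using a fixed sparse set of pairs. For triangular data, the separation from the MDD is conditional on the difficulty of Hopcroft's problem.

Two questions remain open:

- whether the exponent of $S_n$ and $Q_n$ for trapezoids can be lowered from $8/5$ to $3/2$;
- whether Theorem IV.1 holds for randomized algorithms.

## Appendix: Proofs

### A. Perturbations of the linear shape

Let $g$ be a $C^2$ function with compact support in $(0,1)$ and $|g''|\le1$. Define a shape $L_g$ by
$$L_g^{-1}(t)=1-t-g'(t)/2.$$
For uniform $\alpha$, the variable $L_g(\alpha)$ has density $1+g''/2$ and mean $1/2$. Consequently
$$F_{L_g}=F_{L_0}+g\ \text{ on }\mathbb R,\qquad F_{L_0}(t)=\tfrac14+(t-\tfrac12)^2\ \text{ on }[0,1].\tag{2}$$
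If $g$ is infinitely differentiable and $\sup|g''|$ is small, then $L_g$ is one of the shapes in Definition II.6.

### B. Proofs for Section III

*Proof of Theorem III.1.* The two arms are treated in the same way, so consider the left one. Put $f_i(t)=b_i-p_it$, let $f_{(k)}$ be the $k$-level, and set $M=(f_{(l)}+f_{(h)})/2$. The lower endpoint of the median is $M(L(\alpha))$.

Let $\mu$ be the distribution of $L(\alpha)$ for uniform $\alpha$. We need the $n$ integrals $\int|f_i-M|\,d\mu$. Since $dF_L'=2\,d\mu$, every affine function $f$ satisfies
$$\int_t^{t'}f\,d\mu=\tfrac12\big[fF_L'-f'F_L\big]_t^{t'}.\tag{3}$$

Assume first that the lines are distinct and that no three are concurrent. A level with $v$ vertices can be traced from left to right in $O((n+v)\log^2n)$ operations (Edelsbrunner and Welzl [9]). Trace the $l$-level and the $h$-level over $[0,1]$, and let $v\le2\lambda(n)$ be their total number of vertices.

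Evaluate $L$ at $t=0$, at $t=1$ and at the abscissas of these vertices. By (3), one pass then tabulates $\int_0^tM\,d\mu$ at all these points.

If $f_i\le f_{(l)}$ then $f_i\le M$. If $f_i>f_{(l)}$ then $f_i\ge f_{(h)}\ge M$. Passage between these cases occurs only at a vertex of the $l$-level lying on $f_i$. Each vertex lies on two lines, so the $n$ integrals split into at most $n+2v$ pieces in total, each with an integrand of known sign.

By (3) and the table, each piece costs $O(1)$ operations. Adding the contributions of the two arms and sorting gives the MDD.

For degenerate data, raise $f_i$ symbolically by $\epsilon^i$ (see [20]). For small $\epsilon>0$ the lines are distinct, no three are concurrent, and the combinatorial output does not depend on $\epsilon$. Crossing lines have different slopes, so the vertices converge as $\epsilon\to0$. All the formulas are continuous, and evaluating them at $\epsilon=0$ gives the exact result. ∎

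*Proof of Theorem III.2.* Each $f_i(t)$ has a density. Hence, almost surely, the lines are distinct and no three meet over $[0,1]$.

On $[t,t+\delta]$, every order statistic of the $f_i$ decreases by an amount between $0$ and $P\delta$. If the $k$-level has a vertex there, a spacing adjacent to $f_{(k)}(t)$ is therefore at most $P\delta$.

Apply the distribution function of $f_1(t)$, which is $K$-Lipschitz. This spacing becomes a uniform spacing of length at most $KP\delta$. Uniform spacings have the Beta$(1,n)$ distribution, so the probability of a vertex in $[t,t+\delta]$ is at most $2nKP\delta$.

Sum over a partition of $[0,1]$ and let its mesh tend to zero. By Fatou's lemma, the level has at most $2nKP$ vertices in expectation. The costs in the preceding proof are $O(1+v)$ evaluations and $O((n+v)\log^2n)$ operations, and the result follows. ∎

*Proof of Proposition III.3.* Take $n$ lines whose $k$-level $M$ has $\lambda(n)$ vertices. After an affine change of coordinates, the vertices lie over $(0,1)$, the slopes are nonpositive, and all values over $[0,1]$ lie in $[-0.1,0.1]$.

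Add $2n+1-k$ copies of the constant $-2$ and $n+k$ copies of the constant $1$. Use these $4n+1$ lines as left arms, with $c=1$ and $q=0$ throughout. Their median is $M$. The $(2n+1)$th smallest distance is the one to the constant $1$, so
$$2\,\mathrm{MDD}=1-\int M\,d\mu .$$

Run the algorithm with linear shapes. If it makes fewer than $\lambda(n)$ evaluations, it misses the abscissa $t_0$ of some vertex. Choose a small smooth $g$ with $g(t_0)\ne0$ whose support avoids the evaluated points and the other vertices.

The shape $L_g$ gives the same answers to the algorithm. However, it changes $\int M\,d\mu$ by $\frac12\int Mg''=\frac12Jg(t_0)\ne0$, where $J$ is the jump of $M'$ at $t_0$. So the algorithm errs for one of the two shapes. ∎

### C. Two clusters with independently adjustable distances

From now on $R$ is linear. For $w=(U,V,Z)$ with $|U|,|V|\le1/4$ and $|Z|\le2$, let $X(w)$ be the LR number with
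$$b=c=Z+\tfrac12(U+V),\qquad p=5+2Z-U+V,\qquad q=5-2Z-U+V.$$

Suppose that a difference $w-w'=(U,V,Z)$ is close to $(0,0,1)$. Put $D=2Z-U+V$ and $D'=2Z+U-V$. Then $\Delta p=D$, $\Delta q=-D'$ and $\Delta b=D/2+U=D'/2+V$. For $L=L_g$, formulas (1) and (2) give
$$2\rho_1(X(w),X(w'))=Z+\frac{U^2}{D}+\frac{V^2}{D'}+D\,g\Big(\frac12+\frac UD\Big).\tag{4}$$

Let $n_1,n_2$ be positive integers and $N=n_1n_2$. For $0\le i<n_1$ and $0\le j<n_2$, put
$$u_i=1+i/n_1,\qquad v_j=j/N,\qquad k_{ij}=N(u_i+v_j).$$
The $k_{ij}$ are the distinct integers $N,\dots,2N-1$. For small $\varepsilon>0$ define
$$\tilde x_i=X(\varepsilon u_i,\ \varepsilon u_i,\ 1-\varepsilon^2u_i^2),\qquad \tilde y_j=X(-\varepsilon v_j,\ \varepsilon v_j,\ \varepsilon^2v_j^2).$$

Fix a $C^2$ function $\omega$ that is supported in $(-\frac12,\frac12)$ and equals 1 on $[-\frac14,\frac14]$. For numbers $\eta_{ij}$ with $|\eta_{ij}|\le\varepsilon^{5/2}$, set
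$$g(t)=\sum_{i,j}\eta_{ij}\,\omega\Big(\frac{2N}{\varepsilon}\big(t-\tfrac12\big)-k_{ij}\Big).\tag{5}$$
The summands have disjoint supports inside $(\frac12+\frac\varepsilon4,\frac12+\varepsilon)$. Call the crisp numbers $100,200,\dots$ *remote*.

**Lemma A.1.** *There are constants $C,\varepsilon_0>0$, depending only on $\omega$, such that for $\varepsilon\le\varepsilon_0N^{-4}$ we have $|g''|\le CN^2\varepsilon^{1/2}\le1$, and the following holds for $L=L_g$.*

*(i) $2\rho_1(\tilde x_i,\tilde y_j)=1+e_{ij}+D_{ij}\eta_{ij}$, where $e_{ij}$ and $D_{ij}$ do not depend on $g$, $|e_{ij}|\le C\varepsilon^3$ and $|D_{ij}-2|\le C\varepsilon$.*

*(ii) Distances among the $\tilde x_i$, and among the $\tilde y_j$, are at most $C\varepsilon$. Distances from these numbers to remote numbers exceed 2. None of these distances is affected by a perturbation supported in $[\frac12,\frac34]$.*

*Proof.* The bound on $g''$ follows from (5). For the pair $(\tilde x_i,\tilde y_j)$ we have
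$$U=\varepsilon(u_i+v_j),\qquad V=\varepsilon(u_i-v_j),\qquad Z=1-\varepsilon^2(u_i^2+v_j^2).$$
Hence $Z+(U^2+V^2)/2=1$, the mixed terms having cancelled. Since $D,D'=2+O(\varepsilon)$, the first three terms of (4) add up to $1+O(\varepsilon^3)$. Also $2NU/(\varepsilon D)=k_{ij}+O(N\varepsilon)$, so $g(\frac12+U/D)=\eta_{ij}$. This proves (i).

The size bounds in (ii) are clear from the parameters. For two of the $\tilde x_i$, the ratio $\Delta b/\Delta p$ equals $\frac12-1/(2\varepsilon(u_i+u_{i'}))$, which is negative. For two of the $\tilde y_j$ it lies in $[0,\varepsilon]$. For a cluster point and a remote number, $|\Delta b|>|\Delta p|$. In each case (1) does not involve $F_L$ on $[\frac12,\frac34]$. ∎

### D. Proofs for Section IV

For $r\ge0$, the *threshold graph* has an edge $ij$ whenever $d_{ij}\le r$. Order statistics commute with thresholding. So each selection $\sigma$ has a family of graphs $\mathcal G_\sigma$ such that $\sigma\le r$ exactly when the threshold graph belongs to $\mathcal G_\sigma$. This family contains the complete graph, and is closed under adding edges and permuting vertices.

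The *cluster graph* of a partition of $\{1,\dots,n\}$ joins the indices that lie in a common block. Call $(n_1,n_2)$ *critical* for $\tau=\Phi(\sigma_1,\dots,\sigma_m)$ if there are an index $k$ and a partition with two blocks of sizes $n_1,n_2$ such that:

- the cluster graph is not in $\mathcal G_{\sigma_k}$;
- after these two blocks are merged, the cluster graph is in $\mathcal G_{\sigma_k}$.

We use the following theorem of Yao [13]. *If a nonconstant monotone Boolean function of an $n_1\times n_2$ binary matrix is invariant under row and column permutations, then every deterministic algorithm for it reads all $n_1n_2$ entries in the worst case.*

**Lemma A.2.** *If $(n_1,n_2)$ is critical for $\tau$, then every deterministic shape-generic algorithm for $\tau$ makes at least $n_1n_2$ evaluations in the worst case.*

*Proof.* Place the $\tilde x_i$ and the $\tilde y_j$ on the two distinguished blocks. Fill each other block with copies of its own remote number. Take $\omega$ infinitely differentiable and $\varepsilon$ small. For a binary matrix $z$, put
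$$\eta_{ij}=(\varepsilon^{5/2}z_{ij}-e_{ij})/D_{ij}.$$
Then $L_g$ satisfies the condition of Definition II.6, and
$$2\rho_1(\tilde x_i,\tilde y_j)=1+\varepsilon^{5/2}z_{ij}.\tag{6}$$

The data parameters and all other distances are independent of $z$. Distances within blocks are smaller than those in (6), and the remaining distances are larger. Each selection $\sigma_k$ therefore falls into one of three cases.

- The cluster graph is in $\mathcal G_{\sigma_k}$. Then $\sigma_k$ is determined by the small distances and does not depend on $z$.
- The merged cluster graph is not in $\mathcal G_{\sigma_k}$. Then $\sigma_k$ is determined by the large distances and does not depend on $z$.
- Neither of these holds. Then $2\sigma_k=1$ if adding the edges with $z_{ij}=0$ to the cluster graph gives a member of $\mathcal G_{\sigma_k}$, and $2\sigma_k=1+\varepsilon^{5/2}$ otherwise.

Permutations within blocks preserve the cluster graph. Hence $\tau$ is a nondecreasing function of $z$ that is invariant under row and column permutations. The third case occurs for some $k$ by criticality, and $\Phi$ is strictly increasing. So the event $\tau(z)>\tau(0)$ satisfies the hypotheses of Yao's theorem.

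An evaluation at $t$ depends only on $g(t)$ and $g'(t)$, hence on at most one entry of $z$. The increasing map $t\mapsto t+g'(t)/2$ fixes the endpoints of the disjoint intervals that carry the summands of (5). Therefore an evaluation at $\alpha$ depends only on the entry, if any, whose interval contains $1-\alpha$.

Thus the algorithm decides the event while reading at most one entry of $z$ per evaluation. Yao's theorem completes the proof. ∎

*Proof of Theorem IV.1.* Homogeneity and strict monotonicity of $\Phi$ give a constant $c>0$, depending on $\Phi$, with
$$c\max_k\sigma_k\le\tau_n\le\max_k\sigma_k.\tag{7}$$

(a) Keep a set $I$ of $\lceil n/2\rceil+1$ observations of the given sample. Replace the other $\lfloor n/2\rfloor-1$ by the crisp numbers $H,2H,\dots$, and let $H\to\infty$. The estimate stays bounded, and by (7) so does every selection. Hence the graph consisting of a clique on $I$ and isolated vertices belongs to every $\mathcal G_{\sigma_k}$.

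Return to the given sample and split $I$ into three blocks of sizes at least $\lfloor n/6\rfloor$. In each block, replace all observations by copies of one of them. This takes $\lceil n/2\rceil-2<\lfloor n/2\rfloor$ replacements, so the estimate remains positive. By (7), some $\sigma_k$ is positive.

The graph of zero distances is then outside $\mathcal G_{\sigma_k}$. So is its subgraph formed by the three cliques and isolated vertices. Two mergers turn this subgraph into the clique on $I$, so one of them gives a critical pair with $n_1,n_2\ge\lfloor n/6\rfloor$. Lemma A.2 applies.

(b) Let $W$ be the largest value of a selection of $\tau_n$ at the crisp sample $(1,\dots,n)$, attained by $\sigma_k$. It is an integer between 1 and $n-1$. Selections are homogeneous and 1-Lipschitz in the maximum norm. For a uniform sample with order statistics $U_{(i)}$, (7) therefore gives
$$\tau_n\le W/n+2\max_i|U_{(i)}-i/n|.$$
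The last term tends to zero in probability, so $W\ge(\theta-o(1))n$.

Cut $1,\dots,n$ into $\lceil n/W\rceil$ runs whose lengths differ by at most one. These lengths lie between $W/2$ and $W$. The cluster graph of the runs is contained in the threshold graph at $W-1$, so it is not in $\mathcal G_{\sigma_k}$.

Merge blocks one at a time until the graph is complete. Some merger gives a critical pair with $n_1,n_2\ge W/2$, and Lemma A.2 applies. ∎

*Proof of Theorem IV.2.* Take $n_1=\lfloor h/2\rfloor$ and $n_2=\lceil h/2\rceil$. Use the shapes in (6), and complete the $h$ numbers $\tilde x_i,\tilde y_j$ with $n-h$ distinct remote numbers.

The row median of each of these $h$ numbers is its largest distance to the others among them. All remaining row medians are larger. Hence $T_n$ is the average of these $h$ largest distances, and $Q_n$ is the diameter of the $h$ numbers. The diameter occurs in at least two rows and $l\in\{h-1,h\}$, so $S_n$ also equals the diameter.

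Each estimate therefore exceeds $1/2$ exactly when $z\ne0$. Suppose that an algorithm always makes fewer than $n_1n_2/3$ evaluations. On $z=0$, it reads some entry with probability less than $1/3$. Changing that entry to 1 alters the probability of any output by less than $1/3$. So the algorithm cannot succeed with probability $2/3$ on both inputs. ∎

### E. Proofs for Section V

*Proof of Theorem V.1.* Take $\omega$ piecewise polynomial, with rational knots and coefficients. For each integer $d\ge d_0$, with $d_0$ large, let $n_1=n_2=2^d$ and $\varepsilon=2^{-12d}$. Identify $i$ and $j$ with their vectors of $d$ binary digits. Let $g_d$ be given by (5), with $\eta_{ij}=\varepsilon^{5/2}$ if these vectors are orthogonal and $\eta_{ij}=0$ otherwise.

The $g_d$ have disjoint supports, which accumulate only at $1/2$, and $|g_d''|\le C4^{-d}$. Thus $g=\sum_d g_d$ is $C^2$, and $L=L_g$ is continuously differentiable.

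At a rational $t$, at most one triple $(d,i,j)$ contributes to $g(t)$ and $g'(t)$. It can be read from $t$, and $d$ is at most proportional to the bit length of $t$. This proves the assertions on $L^{-1}$ and $F_L$.

(a) In Theorem III.1, tracing the levels requires only signs of polynomials of bounded degree in the data. Each term (3) is a rational number with $B^{O(1)}$ bits. Round these terms to $B+O(\log n)$ binary places before adding them. All distances, and hence their median, are then correct to within $2^{-B}$.

(b) Williams [21] showed that, under SETH, one cannot decide in time $(|I|+|J|)^{2-\delta}d^{O(1)}$ whether two sets $I,J\subset\{0,1\}^d$ contain an orthogonal pair $(i,j)\in I\times J$. We may assume that $d\ge d_0$.

Put $h=|I|+|J|$. Form a sample from the $\tilde x_i$ with $i\in I$, the $\tilde y_j$ with $j\in J$, and $h-1$ distinct remote numbers. Its parameters have $O(d)$ bits, and only $g_d$ affects its distances. The estimates are as described in the proof of Theorem IV.2.

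By Lemma A.1, twice each estimate is at most $1+C\varepsilon^3$ if there is no orthogonal pair. Otherwise it is at least $1-C\varepsilon^3+\varepsilon^{5/2}/h$. Since $h\le2^{d+1}$ and $\varepsilon^{1/2}=2^{-6d}$, a precision of $B=O(d)$ bits distinguishes the two cases. ∎

*Proof of Theorem V.2.* For linear shapes, $2\rho_1(X(w),X(w'))=\nu(w-w')$ for a norm $\nu$ on $\mathbb R^3$. Near $(0,0,1)$ it is the smooth function (4) with $g=0$, and $\nu(0,0,Z)=|Z|$. In this proof, distances and estimates are doubled, and $w$ stands for $X(w)$.

Let $N\ge2$, and let $H\ge1$ bound the absolute values of the input integers. Divide $\xi_i,\zeta_j$ by $H$ and $s_i,t_j$ by $H^2$. Put
$$E_{ij}=s_i+\langle\zeta_j,\xi_i\rangle+t_j\in H^{-2}\mathbb Z,\qquad m_i=\min_j|E_{ij}|.$$
We must decide whether some $m_i$ vanishes. Let $\varepsilon=c/(NH^2)$ for a small rational constant $c$, and define
$$w_i=(\varepsilon^2\xi_i,\varepsilon^3s_i),\qquad a_j=\frac{(\varepsilon\zeta_j,1)}{\nu(\varepsilon\zeta_j,1)},\qquad y_j^\pm=(\pm1-\varepsilon^3t_j)\,a_j .$$
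These points form three clusters, within $O(\varepsilon)$ of $(0,0,0)$ and $(0,0,\pm1)$.

By (4) and homogeneity, $\nabla\nu(a_j)=(\varepsilon\zeta_j,1)+O(\varepsilon^2)$ and $\langle\nabla\nu(a_j),a_j\rangle=1$. Taylor's formula at $a_j$ gives
$$\nu(w_i-y_j^\pm)=1\mp\varepsilon^3E_{ij}+O(\varepsilon^4).\tag{8}$$

*The estimate $S_n$.* Add one point at $(0,0,\frac12)$ and $N$ copies of $(0,0,\frac74)$. Then $n=4N+1$ and $l=h=2N+1$. The row medians are as follows.

| Point | Row median |
|---|---|
| $(0,0,\frac12)$ | $\frac12+O(\varepsilon)$ |
| $y_j^+$ | its distance to $(0,0,\frac74)$, which is $\frac34+O(\varepsilon)$ |
| $w_i$ | $1-\varepsilon^3m_i+O(\varepsilon^4)$ |
| $(0,0,\frac74)$ | $\frac54$ |
| $y_j^-$ | $\frac32+O(\varepsilon)$ |

The entry for $w_i$ is the $N$th smallest of its $2N$ distances (8). The first three kinds of rows give the $h$ smallest row medians. Hence $S_n=1-\varepsilon^3\min_im_i+O(\varepsilon^4)$, which decides the problem.

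*The estimate $T_n$.* On the same sample, the row medians of the first two kinds can all be computed in $O(N)$ operations. Subtracting them from $hT_n$ yields $\sum_im_i$ with error $O(N\varepsilon)$.

Put $\kappa=1/(4H^2)$. Repeat the construction with every point listed twice and every $t_j$ replaced by the two values $t_j\pm\kappa$. The new minimum $m_i'$ equals $m_i-\kappa$ if $m_i>0$, and equals $\kappa$ if $m_i=0$. Therefore
$$\sum_im_i'-\sum_im_i+N\kappa=2\kappa\,\#\{i:m_i=0\}.$$
For small $c$ the total error is below $\kappa$, so two values of the estimate decide the problem.

*The estimate $Q_n$.* To the three clusters add one point at $(0,0,\frac32)$, $2N$ copies of one remote number, and $N-2$ other distinct remote numbers. Then $n=6N-1$ and $h=3N$. The number of distances below $0.9$ is
$$3\binom N2+N+\binom{2N}2=\binom h2-N^2 .$$
All other distances, apart from the $2N^2$ in (8), exceed $1.1$. So $Q_n$ is the $N^2$th smallest of the distances (8), which is $1-\varepsilon^3\min_im_i+O(\varepsilon^4)$.

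Each sample above is triangular, has size $O(N)$, and is built in $O(N)$ operations. ∎

*Proof of Proposition V.3.* The range searching trade-off of Agarwal *et al.* [19] has the following consequence. Given a semialgebraic relation of constant complexity on $\mathbb R^d\times\mathbb R^d$ and $n$ points, one can count for every point the points related to it in total expected time $O(n^{2d/(d+1)+\delta})$.

By (1) and (2), this applies to the relations $\rho_1\le r$ and $\rho_1<r$, with $d=3$ for triangles and $d=4$ for trapezoids. The row counts decide whether $S_n\le r$ and whether $Q_n\le r$.

Maintain an interval $(r,r']$ containing the estimate. To draw a uniformly random distance in $(r,r')$, choose a row in proportion to its count in that interval and scan it. Compare the estimate with the drawn distance and shrink the interval accordingly.

After $O(\log n)$ rounds in expectation, no distance remains in $(r,r')$, and the estimate equals $r'$. The logarithmic factor is absorbed into $n^\delta$. ∎
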